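# A Tight Depth Hierarchy for Training ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the time needed to train a norm-bounded ReLU network depends on its depth. The input is a set of samples, a width $k$ and an accuracy $\epsilon$. The goal is to output a depth-$L$ network of width $k$ whose squared loss is within $\epsilon$ of the best possible. For every constant $L\ge3$ we give an algorithm whose running time is $2^{\tilde O(1/\epsilon^{2L-3})}$ times a polynomial in the input size. We prove that the exponent $2L-3$ is optimal, assuming a succinct version of the Satisfiability Hypothesis. Under the ordinary (randomized) Satisfiability Hypothesis, the exponent is at most $2$ at depth two, exactly $3$ at depth three, and at least $4$ at depth four. This answers a question of Goel, Klivans, Manurangsi and Reichman, who asked for running time lower bounds that grow with the depth. The growth is caused by the width constraint: for sufficiently wide networks, the exponent is at most $2$ at every depth.

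## 1 Introduction

A neural network is usually trained by fixing its depth and width and then searching for weights that fit the data. Exact fitting is NP-hard for very small networks [BR92], and with the ReLU activation it is NP-hard for a single unit [GKMR21]. NP-hardness therefore says little about whether one architecture is harder to train than another.

Goel, Klivans, Manurangsi and Reichman [GKMR21] studied a finer measure. They bounded the norms of the weights and the data, allowed an additive error $\epsilon$, and asked how the running time depends on $\epsilon$. For depth-2 networks with $k$ units they gave a $2^{O(k^5/\epsilon^2)}$-time algorithm and a conditional lower bound of $2^{\Omega(1/\epsilon^2)}$. They left open whether deeper networks admit stronger lower bounds. We study this question under the standard $\ell_1$ normalization of multilayer networks [BM02, ZLWJ15]. We write $[t]_+=\max(t,0)$.

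**Definition 1.** A *depth-$L$ network* has $L-1$ hidden layers of units, followed by an output.

- A unit in layer 1 computes $[\langle w,x\rangle+b]_+$, where $\|w\|_2\le1$.
- A unit in layer $\ell\ge2$ computes $[\sum_v a_v\,v(x)+b]_+$, where $v$ ranges over layer $\ell-1$ and $\|a\|_1\le1$.
- The output, which forms layer $L$, has the same form without the rectifier.

Biases are arbitrary. The network has *width $k$* if every hidden layer has at most $k$ units.

**Definition 2.** In the *bounded depth-$L$ training problem* we are given $k$, $\epsilon$, samples $x_1,\dots,x_m$ in the unit ball of $\mathbb R^n$, and labels $y_1,\dots,y_m\in[-1,1]$. We must output a depth-$L$ network $f$ of width $k$ whose loss
$$\mathcal L(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2$$
is within $\epsilon$ of the infimum over all such networks.

For $L=2$ this is the setting of [GKMR21] with the output divided by $k$, except that biases and real output weights are allowed. Every network in Definition 1 is 1-Lipschitz, so depth cannot be used merely to rescale the error. Moreover, $O(1/\epsilon^2)$ samples suffice at every constant depth.

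**Question 1.** How does the worst-case running time of bounded training depend on the depth?

### 1.1 Our results

Throughout, $L$ is a constant. We begin with the upper bound. Let $e(2)=2$, and let $e(L)=2L-3$ for $L\ge3$.

**Theorem 1 (Training Algorithm).** For every $L\ge2$, a randomized algorithm solves the bounded depth-$L$ training problem in time $2^{O(\epsilon^{-e(L)}\log(1/\epsilon))}\,\mathrm{poly}(n,m)$.

Our main results show that the exponents $2,3,5,7,\dots$ have to grow in this way. The hypotheses used in [GKMR21] imply the Exponential Time Hypothesis, whose refutation was recently announced (see [MIT26]). We use the older Satisfiability Hypothesis of Stearns and Hunt [SH90], which is unaffected, in its randomized form.

**Hypothesis 1 (SH).** For every $\delta>0$, no randomized algorithm decides 3SAT on formulas of size $s$ in time $O(2^{s^{1-\delta}})$.

**Theorem 2 (Separation of Depths 2, 3 and 4).** Assume Hypothesis 1 and let $\delta>0$. No randomized algorithm solves bounded depth-3 training in time $2^{1/\epsilon^{3-\delta}}\mathrm{poly}(n,m)$. For $L\ge4$, none solves bounded depth-$L$ training in time $2^{1/\epsilon^{4-\delta}}\mathrm{poly}(n,m)$.

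To go further we assume the same statement for succinctly described formulas, that is, for nondeterministic exponential time.

**Hypothesis 2 (Succinct SH).** For every $\delta>0$, some language in $\mathrm{NTIME}(2^s)$ has no randomized algorithm with running time $O(2^{2^{(1-\delta)s}})$.

**Theorem 3 (Tight Running Time Lower Bound at Every Depth).** Assume Hypothesis 2. For every $L\ge3$ and $\delta>0$, no randomized algorithm solves the bounded depth-$L$ training problem in time $2^{1/\epsilon^{2L-3-\delta}}\mathrm{poly}(n,m)$.

The lower bounds hold even for estimating the optimal loss.

**On the hypothesis.** Linear growth of the exponent needs much less than Hypothesis 2. If some language in $\mathrm{NTIME}(2^s)$ requires randomized time $2^{2^{\beta s}}$ for some $\beta>0$, our proof gives exponent at least $\beta(2L-3)$.

For the estimation problem, some assumption about witnesses much longer than the input is unavoidable. Subsampling, projection and rounding compress an instance to an NP question on $\tilde O(\epsilon^{-4})$ bits (see Appendix D). If all of NP could be decided in time $2^{s^c}$ for one fixed $c$, the exponent would be at most $4c+o(1)$ at every depth.

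**The role of the width.** Up to accuracy $\epsilon$, there are only $2^{\tilde O(1/\epsilon^2)}$ vectors of predictions on $O(1/\epsilon^2)$ samples. Theorems 2 and 3 say that training takes far longer than trying all of them. The difficulty lies in deciding which predictions a narrow network can produce. The following simple observation confirms this.

**Proposition 4 (Wide Networks).** For every $L\ge 2$ there is a constant $C$ such that instances with $k\ge C/\epsilon^{2L-3}$ can be solved in randomized time $2^{O(\epsilon^{-2}\log(1/\epsilon))}\mathrm{poly}(n,m)$.

Our hard instances have $k$ close to $1/\epsilon^{2L-5}$. Widening them by a factor of about $1/\epsilon^2$ therefore lowers the exponent from $2L-3$ to at most $2$.

**Relation to learning.** Our algorithms use only $O(1/\epsilon^2)$ random samples. Conversely, a proper learner can be run on the uniform distribution over a training set. All four results therefore apply to proper agnostic learning as well.

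### 1.2 Related work

The closest algorithm is that of Zhang, Lee, Wainwright and Jordan [ZLWJ15]. It trains $\ell_1$-bounded networks with bounded Lipschitz activations in time $2^{\tilde O(1/\epsilon^{2L})}$. It outputs a tree and does not respect a prescribed width. Our algorithms share its use of subsampling and of Maurey's sampling lemma [Pis81]. The hardness result in [ZLWJ15] excludes time polynomial in $1/\epsilon$. Kernel methods give improper learners for related classes [ZLJ16, GKKT17].

Exact training is NP-hard in fixed dimension [FH23] and can be $\exists\mathbb R$-complete [BHJMW23]. Those reductions, like ours, use a tight budget of units to force the structure of a solution. They do not concern the dependence on $\epsilon$. Depth hierarchies are known for approximation [Tel16, Saf26], and Daniely, Srebro and Vardi [DSV23] separate depth 2 from depth 3 for smoothed learning under a cryptographic assumption. We know of no earlier lower bound for bounded training whose exponent grows with the depth.

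Our reduction starts from short PCPs [Din07, BHPT20] and arranges them on a grid by routing, in the manner of [PS94]. Applying one test to many coordinates of vector-valued variables is familiar from [BHPT20, GLRSW24]. Random paths through a network were used by Barron and Klusowski [BK18]. The idea of keeping labels a constant distance from the predictions, so that the loss responds linearly to small changes, comes from [GKMR21].

### 1.3 Organization of the Paper

Section 2 outlines the proofs and Section 3 lists open questions. Appendix A contains preliminaries. Appendix B derives Theorems 2 and 3 from our main reduction, which is given in Appendix C. Appendix D contains the algorithms.

## 2 Proof Overview

**Where the exponent comes from.** A unit vector can store about $1/\epsilon^2$ bits that are each visible at accuracy $\epsilon$. A second-layer unit can read several such vectors and test a predicate on their bits. If the width is too small to give every second-layer unit its own children, some children must be shared. The first layer then becomes the set of variables of a constraint system, and the second layer becomes its set of constraints.

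By sampling, the output needs only $1/\epsilon$ children, and a hidden unit needs only $1/\epsilon^2$. So about $1/\epsilon^{2L-5}$ second-layer units matter, and each accounts for $1/\epsilon^2$ bits. The algorithm enumerates these bits. The lower bound must force the network to use nearly all of them, although the samples see only its output.

**Testing a hidden unit.** Suitable labels reward the second difference $f(X+h\eta)+f(X-h\eta)-2f(X)$, where $h\approx\epsilon$. This reward can be collected only by units whose input at $X$ is within about $h$ of zero. By placing $X$ so that exactly one layer is at its kink, we can test linear equations on that layer.

**Forcing the layers.** Such tests are meaningful only if we know which layer is at its kink. We add constantly many samples from a fixed depth-$L$ function that nearly exhausts the norm bound. We show that any network that fits them has the intended signs and thresholds along almost every path.

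**Forcing a large fan-in.** We give the children of a unit $t\approx1/\epsilon^2$ different tags, and test the Fourier transform of their distribution to accuracy slightly below $1/\sqrt t$. The main obstacle is that the exceptional paths have total weight much larger than $1/\sqrt t$. However, together they form a network of small norm, and such networks have small covering numbers. We choose the tags at random, so that they contain more information than the exceptional paths can supply. Almost every tag must then occur, and the width bound leaves room for only one first-layer unit per variable.

## 3 Conclusions and Open Questions

Under Hypothesis 2, every additional layer increases the exponent of bounded training, and a polynomial increase in width removes the effect.

Several questions remain. Our instances are not realizable, and we do not know the exponents in the realizable case. Our reduction uses biases and the $\ell_1$ normalization, and it would be interesting to treat bias-free networks or Frobenius norm bounds. Finally, what is the best running time when the algorithm may exceed the prescribed width by a given factor between $1$ and $1/\epsilon^2$?

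## A Preliminaries and Notation

Let $\mathcal N_\ell$ be the set of functions on the unit ball computed by depth-$\ell$ networks of any width. In particular, $\mathcal N_1$ consists of the 1-Lipschitz affine functions. These sets are convex, symmetric, closed under adding constants, and increasing in $\ell$. By homogeneity, $g\in c\,\mathcal N_\ell$ implies $[g]_+\in c\,\mathcal N_{\ell+1}$ for every $c>0$. We call $g$ *centered* if $g(0)=0$.

**Lemma 5.** Fix $x_1,\dots,x_m$ in the unit ball, and let $\|g\|^2=\frac1m\sum_i g(x_i)^2$. The centered members of $\mathcal N_\ell$ have Gaussian complexity $O_\ell(1/\sqrt m)$. Every $\delta$-separated set of them has size $2^{O_\ell(1/\delta^2)}$.

*Proof.* This is the peeling argument of [BM02]. Let $G_\ell=\mathbb E\sup_g\sum_i\gamma_i g(x_i)$, where the $\gamma_i$ are independent standard Gaussians and $g\in\mathcal N_\ell$ is centered. Then $G_1\le\sqrt m$.

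A centered member of $\mathcal N_{\ell+1}$ lies in the absolutely convex hull of the functions $[g+b]_+-[b]_+$, with $g\in\mathcal N_\ell$ centered. We may take $|b|\le1$ because $|g|\le1$. The contraction principle gives $G_{\ell+1}\le2(G_\ell+2\sqrt m)$. The second claim follows from Sudakov's inequality [LT91]. ∎

## B Running Time Lower Bounds

A *gap system* consists of $M$ constraints, each on $O(1)$ of $V$ Boolean variables. Every variable occurs at most $\Delta=O(M/V)$ times. We are promised that either the system is satisfiable or every assignment violates $\Omega(M)$ constraints.

**Theorem 6.**

(a) ([Din07], with the degree reduction of [PY91].) A 3CNF formula of size $s$ can be mapped in polynomial time to an equisatisfiable gap system with $M=s\,\mathrm{polylog}\,s$.

(b) ([BHPT20, Theorems 1.3 and 8.2].) Fix a language in $\mathrm{NTIME}(2^s)$ and $\delta>0$. An input of length $s$ can be mapped in time $2^{O(s)}$ to a gap system with $2^s\le M\le2^s\mathrm{poly}(s)$ that is satisfiable exactly when the input is in the language. The map also outputs a circuit of size $O(2^{\delta s})$ that computes each constraint from its index.

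In (b), the bound on occurrences is the smoothness of the PCP. We convert gap systems to the following form.

**Definition 3.** Let $q$ be a power of two. A *grid system* on $[q]^D$ has at most $q^3$ Boolean variables on each point and on each axis-parallel line. It has an *input table* $\Gamma$, which assigns at most $q^3$ fixed bits to each point. It also has a 3CNF formula $\Phi$ with at most $q^3$ clauses.

At a given point, $\Phi$ reads the binary coordinates of the point, its entry in $\Gamma$, its variables, and the variables of the $D$ lines through it. The point is *violated* if $\Phi$ is false there.

**Lemma 7.** Fix $D\ge2$. A sufficiently large gap system can be mapped in polynomial time to a grid system with $q=\Theta(M^{1/(D-1)})$, such that the following hold.

- (Completeness) If the gap system is satisfiable, some assignment violates no point.
- (Soundness) Otherwise every assignment violates at least a $q^{-2}$ fraction of the points.
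- (Succinctness) If a given circuit of size at most $q$ computes the constraints, then $\Gamma$ is empty.

The main work is the next lemma.

**Lemma 8 (Main Reduction).** There is a constant $C$ with the following property. Let $L\ge3$, and let $d\ge C$ be such that $d(2L-5)+1$ is a power of two. Consider a grid system on $[q]^{d(2L-3)}$, with $q$ sufficiently large, whose input table depends only on a given set of $d\cdot\min(2L-3,4)$ coordinates. A randomized $\mathrm{poly}(q)$-time algorithm maps it to labelled samples, a width $k$, and numbers $\mathrm{OPT},\epsilon$, such that the following hold.

- (Completeness) If some assignment violates no point, then some depth-$L$ network of width $k$ has loss at most $\mathrm{OPT}$.
- (Soundness) If every assignment violates at least a $q^{-2}$ fraction of the points, then with probability at least $0.9$ every such network has loss greater than $\mathrm{OPT}+\epsilon$.
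- (Error bound) $\epsilon\ge q^{-d-C}$.

*Proof of Theorems 2 and 3.* Since $2L-5$ is odd, infinitely many $d$ satisfy the condition of Lemma 8. Suppose that training takes time $2^{1/\epsilon^c}\mathrm{poly}(n,m)$. Then the two cases of Lemma 8 can be distinguished in randomized time $2^{O(q^{c(d+C)})}$.

For Theorem 3, apply Theorem 6(b) with a small $\delta$, and then Lemma 7 with $D=d(2L-3)$.

For Theorem 2, apply Theorem 6(a), and then Lemma 7 with $D=d\min(2L-3,4)$. Add dummy coordinates to reach dimension $d(2L-3)$. This creates disjoint copies of the grid system and preserves both cases.

In either case the gap system is decided in time $2^{O(M^{c(d+C)/(D-1)})}$. As $d$ grows, the exponent of $M$ tends to $c/(2L-3)$ in the first case and to $c/\min(2L-3,4)$ in the second. A limit below $1$ contradicts the corresponding hypothesis. ∎

### B.1 Arranging the Constraints on a Grid: Proof of Lemma 7

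Let $q$ be the least power of two with $q^{D-1}\ge\max(M,V\Delta)$, and let $j$ be least with $q^j\ge\Delta$. Then $Vq^j\le q^D$. So each variable can be given its own *home*, a subcube on which the first $D-j$ coordinates are fixed.

Each point holds a bit, which must equal a variable of its line in each of the last $j$ directions. The *record* of a point consists of its first $D-j$ coordinates and its bit. Place the constraints at distinct points and describe them in $\Gamma$, or compute them with the given circuit.

For each argument position, there is a permutation of the grid that sends to every constraint a point from the home of its variable in that position. Every permutation of $[q]^D$ is a product of $2D-1$ rounds, each of which permutes within the lines of one predetermined direction [Ben65]. For each position and round, every line in that direction stores two lists of $q$ records, "before" and "after". A point checks its bit and the following conditions.

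- On each of its lines, every "after" list is a rearrangement of the corresponding "before" list.
- Its entries in the first lists equal its record, and its entries in consecutive rounds agree.
- If it carries a constraint, its entries in the last lists name the right variables and satisfy the constraint.

These checks form a circuit of size $q^2\,\mathrm{polylog}\,q$. Adding a point variable for each gate gives $\Phi$. Completeness and succinctness are immediate.

For soundness, suppose that a $\beta$ fraction of the points is violated. Give each variable the majority bit of its home. Two random points in the same home are joined by an axis-parallel path of at most $D+1$ uniformly distributed points. Hence only an $O(\beta)$ fraction of the points disagree with their majority.

On each line, fix a bijection between the two lists, matching equal records whenever the lists allow it. Trace each argument of each constraint back through these bijections. For a fixed position, the routes occupy distinct points in every round. A constraint is satisfied unless one of its routes meets a violated point or starts at a minority bit. So $O(\beta q^D)$ constraints fail. Since $M=\Theta(q^{D-1})$, an unsatisfiable gap system gives $\beta=\Omega(1/q)$. ∎

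## C Reducing Grid Systems to ReLU Training

We now prove Lemma 8. Put $H=L-1$ and $B=d(2L-5)+1$, and let
$$\zeta=q^{-A},\qquad\kappa=\zeta^{1/2},\qquad\mu=\zeta^2,\qquad\lambda=\zeta^2q^{-d},\qquad h=\zeta^5q^{-d}.$$
Here $A$ is a large absolute constant, $d$ is large in terms of $A$, and $q$ is large in terms of $d$ and $L$.

Constants in $O(\cdot)$ may depend on $d$ and $L$. The exponents in $q^{O(1)}$ and $\zeta^{\Omega(1)}$ are absolute and do not depend on $A$. A quantity is *negligible* if it is at most $q^{O(1)}\zeta^{\Omega(1)}$. For random variables, $U\approx U'$ means that $\mathbb E|U-U'|$ is negligible.

Write a grid point as $(y,i)$, with *address* $y\in[q]^{B-1}$ and $i\in[q]^{2d}$. Cut the address into pieces $y_2,\dots,y_H$ with $y_\ell\in[t_\ell]$, where $t_H=q^d$ and $t_\ell=q^{2d}$ for $\ell<H$. Order the coordinates so that $\Gamma$ depends only on $(y_2,i)$.

### C.1 The Tags

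Fix $t=t_\ell$, and identify the field of size $16t$ with bit strings. A *valid tag* for $y\in[t]$ is a string $(u,u^3)$, where $u$ consists of a $1$, the bits of $y$, and three more bits. Pad all tags to a common length $p=O(\log q)$.

For every $y$, independently choose one of its eight valid tags as its *target* $\tau_\ell(y)$. This is the only randomness in the reduction. For $a\in\{0,1\}^p$, write
$$\chi_\tau(a)=(-1)^{\langle a,\tau\rangle},\qquad\hat\pi(a)=\sum_\tau\pi(\tau)\chi_\tau(a).$$
Let $\pi_0$ be the uniform distribution on the targets.

Four strings of the form $(u,u^3)$ sum to zero only if they are equal in pairs, as in the BCH construction of [ABI86]. So every real vector $\pi$ supported on the valid tags and $0$ satisfies $\mathbb E\hat\pi^2=\|\pi\|_2^2$ and $\mathbb E\hat\pi^4\le3\|\pi\|_2^4$. The Paley–Zygmund inequality gives
$$\Pr_a\big[\,|\hat\pi(a)|\ge\|\pi\|_2/\sqrt2\,\big]\ge1/12.\tag{1}$$

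The next lemma says that a network of small norm cannot make up for missing targets.

**Lemma 9.** There is $c_0=c_0(L)>0$ such that, for each $\gamma\in(0,1)$, the following holds with probability at least $1-2^{-\gamma t/8}$. Let $\pi\ge0$ be supported on the valid tags, and let $g$, viewed as a function of $a/\sqrt p$, belong to $c_0\gamma^3\mathcal N_{L+1}$. If
$$|\hat\pi(a)-\hat\pi_0(a)+g(a)|\le\delta:=\frac{\gamma^2}{70\sqrt t}$$
for 99% of all $a$, then $\sum_\tau[\pi_0(\tau)-\pi(\tau)]_+\le\gamma$.

*Proof.* By Lemma 5, the functions $g-g(0)$ have a $(\delta/10)$-net of size $2^{O(c_0^2\gamma^6/\delta^2)}\le2^{\gamma t/4}$. For each $g'$ in the net, fix a vector $\psi'$ on the valid tags and $0$ such that $|\hat\psi'+g'|\le2\delta$ for 98% of all $a$, if there is one. Put
$$J(g')=\{\tau\ne0:\psi'(\tau)\le-\gamma/(4t)\}.$$
These sets do not depend on the targets.

A fixed set of $j$ tags consists entirely of targets with probability at most $8^{-j}$. Hence at least two thirds of a fixed set $J$ are targets with probability at most $2^{|J|}8^{-2|J|/3}=2^{-|J|}$. With probability at least $1-2^{-\gamma t/8}$, this happens for no $J(g')$ of size at least $3\gamma t/8$.

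Now take $\pi$ and $g$ as in the statement. Let $\psi=\pi-\pi_0$, extended by $\psi(0)=g(0)$, and let $g'$ be the net point nearest to $g-g(0)$. By Chebyshev's inequality, $|\hat\psi+g'|\le2\delta$ for 98% of all $a$. So $\psi'$ exists, and $|\hat\psi-\hat\psi'|\le4\delta$ for 96% of all $a$. By (1), $\|\psi-\psi'\|_2\le6\delta$. Thus $\psi$ and $\psi'$ differ by $\gamma/(4t)$ or more on at most $576\,\delta^2t^2/\gamma^2\le\gamma t/8$ tags.

If the conclusion fails, at least $\gamma t/2$ targets have $\psi\le-\gamma/(2t)$. Every other valid tag that is not a target has $\psi\ge0$. So $J(g')$ contains at least $3\gamma t/8$ targets and at most $\gamma t/8$ other tags, a contradiction. ∎

### C.2 The Intended Network

**Roles.** Let $R=H-2+\log_2B$. A *role* is a string $r\in\{\pm1\}^R$. Its last $\log_2B$ signs encode its *kind*, a number in $\{0,\dots,B-1\}$. Set $j_1=R$, set $j_\ell=H-\ell$ for $2\le\ell\le H$, and set $j_L=0$. Let $r^{(\ell)}$ be the prefix of $r$ of length $j_\ell$.

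An input is a pair $X=(x,\xi)$, with $x=(x_0,\dots,x_R)$. The *slack* of a sign string $\nu$ is
$$s_\nu(x)=x_0+\sum_{1\le j\le|\nu|}\nu_jx_j+2|\nu|.$$
For a role $r$, the slacks of its $R+1$ prefixes form an affine coordinate system on $\mathbb R^{R+1}$. Let $x^r(s)$ be the point with coordinates $s=(s_0,\dots,s_R)$, and let $\eta^r_j$ be the direction of the $j$-th coordinate.

If $s\in[0,1]^{R+1}$, then $r_jx_j=s_j-s_{j-1}-2\le-1$ at $x=x^r(s)$. Consequently, **every string that is not a prefix of $r$ has slack at least $2$ at $x^r(s)$**.

**Contents.** A first-layer unit has a *name* $(r,y)$. If $r$ has kind $j\ge1$, the $j$-th digit of $y$ is erased from the name. The number of names is our width,
$$k=2^{H-2}\big(q^{B-1}+(B-1)q^{B-2}\big).$$
The unit computes $[s_r(x)+\langle z,\xi\rangle]_+$, where $z$ is a Boolean vector called its *content*. The coordinates of $z$ form $B$ blocks. A unit of kind $j$ fills block $j$ as follows and is zero elsewhere.

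- Block $j\ge1$ holds a flag equal to $1$, the bits of the remaining digits of $y$, and the variables of the lines in direction $j$ through the points $(y,i)$, for all $i$.
- Block $0$ holds a flag equal to $1$ and the tags $z[\ell]=\tau_\ell(y_\ell)$ for $2\le\ell\le H$. It holds the variables of the points $(y,i)$ and of their lines in the last $2d$ directions. Finally, it holds a *selector* $o\in\{0,1\}^{t_2}$, which is the indicator vector of $y_2$.

We extend $\Phi$, using new point variables. It now reads $y$ from the tags, checks that the tags are valid, and checks that the address bits of the other blocks agree with $y$. In place of $\Gamma(y_2,i)$, it reads a copy held in point variables. For each $i$ this gives a 3CNF formula $\Phi_i$ on the content coordinates.

Group the coordinates outside the selector into *tables*. One grid variable, as $i$ varies, forms a table. Each flag, address bit and tag bit forms a table of size one. For a random $i$, each coordinate read by $\Phi_i$ is uniform in its table. Let $P=q^{O(1)}$ be the number of tables plus one.

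**Scaling.** Put $\beta_c=\zeta/\sqrt{P|T|}$ for a coordinate $c$ in a table $T$, and $\beta_c=\zeta/\sqrt P$ in the selector. The actual input coordinate is $\xi_c/\beta_c$, and the actual weight is $\beta_cz_c$. Write $|z|^2=\sum_c\beta_c^2z_c^2$. Intended contents have $|z|\le\zeta$, so intended weight vectors have norm at most
$$W=\sqrt{R+1+\zeta^2}.$$

We allow first-layer norm $W$, and inputs and labels bounded by a constant $C'$. The bijection $f\mapsto f(C'\,\cdot)/(C'W)$ returns to Definitions 1 and 2, and multiplies all losses by the same factor $\Theta(1)$.

**Upper layers.** For $2\le\ell\le H$, layer $\ell$ has one unit for each tuple $(\nu,y_\ell,\dots,y_H)$ with $|\nu|=j_\ell$.

- For $\ell\ge3$, its children are all units of layer $\ell-1$ that extend this tuple.
- For $\ell=2$, its children are the $B$ units named $(r,y)$ with $r$ extending $\nu$.

The unit averages its children, adds the bias $2(j_\ell-j_{\ell-1})$, and applies the rectifier. The output averages layer $H$.

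This network $f^*$ has width $k$. Consider a unit with prefix $\nu$ whose descendants are all active. Its input is $s_\nu(x)+\langle\bar z,\xi\rangle$, where $\bar z$ is the average content below it. The units with prefix $\nu$ have total weight $2^{-|\nu|}$ in the output. The function $F(x)=f^*(x,0)$ does not depend on the assignment.

### C.3 The Samples

We describe weighted samples. The weights are realized by repetition.

**Coarse samples.** Let $\mathcal P$ be the set of all $x^r(s)$ with $s\in\{0,\frac12,1\}^{R+1}$, and let $K$ be a large constant. We add the sample $((x,0),F(x))$, with weight one, for each of the following $x$:

- the points of $\mathcal P$ and of $\mathcal P-\kappa e_0$;
- the points $\pm Ke_j$ and $\pm(K+1)e_j$, for $0\le j\le R$.

**Probes.** A *probe* at $X$, in direction $\eta$ and with reference value $F_X$, consists of four samples. These are the two points $X\pm h\eta$ with label $F_X+1$, and two copies of $X$ with label $F_X-1$. Their total squared error is
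$$4+\sum(f-F_X)^2-2\,\partial f(X),\qquad\text{where }\ \partial f(X)=f(X+h\eta)+f(X-h\eta)-2f(X).$$

A *test of level $\ell\le H$* draws a role $r$, makes some further random choices, and produces a set of probes in direction $\eta=\eta^r_{j_\ell}$. The samples of each probe get weight $2^{j_\ell}$ times its probability. The *score* of the test is $2^{j_\ell}\,\mathbb E\sum_X\partial f(X)/h$. There are two families of tests.

**Linear tests.** The role $r$ is uniform. The test draws a vector $\xi$ and a set $\mathcal A$ of $O(p)$ integers of magnitude $O(p)$. We say that it *checks* $\langle z,\xi\rangle\in\mathcal A$. For each $\alpha\in\mathcal A$, it probes
$$X_\alpha=\big(x^r(s)-\lambda\alpha\eta,\ \lambda\xi\big)$$
with reference value $F(x^r(s))$. Here $s_{j_\ell}=0$, and the other entries of $s$ equal $1$ unless stated otherwise. Each of the following is a separate test.

- **(T0)** At every level, check $0\in\{0\}$. Do this for every $s$ with $s_{j_\ell}=0$ and all other entries in $\{\frac12,1\}$.
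- **(T1)** At level 1, for every table, draw a coordinate $c$ of the table. If $c$ lies outside the block of the kind of $r$, check $z_c=0$. If $c$ is the flag of that block, check $z_c=1$. Otherwise check $z_c\in\{0,1\}$.
- **(T2)** At each level $\ell\ge2$, check $Bz_c=1$ for every flag, and $Bz_c\in\{0,1\}$ for every bit of $z[\ell],\dots,z[H]$. At level 2, also check $Bz_c\in\{0,1\}$ for a random coordinate of every table.
- **(T3)** At level 2, for every clause, draw $i$. Check that the number of true literals of this clause of $\Phi_i$, written as an affine function of $Bz$, lies in $\{1,2,3\}$.
- **(T4)** At level 2, for every bit $\Gamma'$ of the input table, draw $i$ and $a\in\{0,1\}^p$. Let $c$ be the coordinate that holds the copy of $\Gamma'(y_2,i)$, and put
$$G=B\sum_{y'\in[t_2]}(-1)^{\Gamma'(y',i)}\chi_{\tau_2(y')}(a)\,o_{y'},\qquad J=Bz_c+B\langle a,z[2]\rangle.$$
Check $G\in\{\pm1\}$, and check $G+4J\in\{(-1)^j+4j:0\le j\le p+1\}$. Also include both checks with $\Gamma'$ and $z_c$ replaced by $0$.

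By the choice of $\beta_c$, and by Parseval's identity in (T4), every linear test satisfies
$$\mathbb E_\xi\langle z,\xi\rangle^2\le q^{O(1)}|z|^2/\zeta^2\qquad\text{for all }z.\tag{2}$$

**Spread tests.** Let $\phi$ be a compactly supported piecewise linear function that equals $(-1)^j$ on $[j-\frac14,j+\frac14]$ for $j=0,\dots,p$. We can write
$$\phi(t)=\sum_b\phi_b[t-b]_+,$$
with $O(p)$ thresholds $b=O(p)$ and coefficients $\phi_b=O(1)$. Compact support gives $\sum_b\phi_b=\sum_bb\,\phi_b=0$.

For $3\le\ell\le H$, the spread test of level $\ell$ draws a role $r$ of kind $0$, a vector $a\in\{0,1\}^p$ and a threshold $b$, all uniformly. It probes
$$X_{a,b}=\big(x^r(s)-\mu b\,\eta^r_R-\theta(a,b)\,\eta,\ \mu a\big)$$
with reference value $f^*(X_{a,b})$. Here $a$ is placed on the coordinates of $z[\ell-1]$. The vector $s$ is $0$ at $j_\ell$ and at $R$, and is $1$ elsewhere.

The number $\theta(a,b)$ is chosen so that the intended units with prefix $r^{(\ell)}$ have input zero. Below these units, only first-layer units of role $r$ can be inactive. They have relative weight $\omega=2^{j_\ell-R}$, and their tags are distributed as $\pi_0$. Hence one value of $\theta$ works for all these units, and
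$$\theta(a,b)=\mu\omega\,\mathbb E_{\tau\sim\pi_0}[\langle a,\tau\rangle-b]_++(\text{an affine function of }a,b).$$
It follows that $|\theta|=O(\mu p)$, that $\theta(\cdot,b)\in O(\mu p)\,\mathcal N_2$ as a function of $a/\sqrt p$, and that
$$\sum_b\phi_b\,\theta(a,b)=\mu\omega\,\hat\pi_0(a).\tag{3}$$

For $\ell=L$ we use ordinary samples $(X_{a,b},f^*(X_{a,b}))$ of total weight one. In this case $\theta$ is omitted, and $s$ vanishes only at $R$. Equation (3) then holds with $f^*(X_{a,b})$ in place of $\theta(a,b)$. None of these values depends on the assignment, so the reduction can compute them.

**The loss.** Every probed point, and every $X_{a,b}$, is at negligible Euclidean distance from its base point $(x^r(s),0)$. There are $q^{O(1)}$ tests, and the total weight is $N=q^{O(1)}$. The loss equals a known constant plus $\Psi(f)/N$, where
$$\Psi(f)=Q(f)+2h\sum_{\text{tests}}(1-\text{score}).$$
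Here $Q(f)\ge0$ is the weighted sum of the squared deviations of $f$ from the reference values and the ordinary labels.

### C.4 Completeness

Build $f^*$ from an assignment that violates no point. Consider a test of level $\ell$ with role $r$.

In a linear test, all units other than those with prefix $r^{(\ell)}$ are active. Each of the latter has input $\lambda(\langle\bar z,\xi\rangle-\alpha)$ at $X_\alpha$. This is zero for one $\alpha\in\mathcal A$, and exceeds $h$ in magnitude for the others.

In a spread test, the units with prefix $r^{(\ell)}$ have input zero. Moving along $\eta$ does not affect the first-layer units of role $r$, and all remaining units are active.

So every score equals $1$. Also $Q(f^*)\le q^{O(1)}\lambda^2\le\zeta h$, and hence $\Psi(f^*)\le\zeta h$.

We show below that $\Psi(f)>4\zeta h$ in the soundness case. This gives $\epsilon=\Theta(\zeta h/N)=q^{-d-6A-O(1)}$, with room to round all numbers to $O(\log q)$ bits.

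### C.5 Soundness

Let $f$ have width $k$, and suppose that $\Psi(f)\le4\zeta h$. Every score is $O(p)$, because $f$ is $W$-Lipschitz. Therefore
$$Q(f)\le q^{O(1)}h\le\zeta^4\qquad\text{and}\qquad\sum_{\text{tests}}(1-\text{score})\le2\zeta.\tag{4}$$
We will decode an assignment that violates a negligible fraction of the points.

**Random paths.** Add dummy units that compute zero, so that every weight vector above layer 1 has $\ell_1$ norm exactly one. Unfold $f$ into a tree. Choose a path $u_L,u_{L-1},\dots,u_1=v$ from the root, taking each edge with probability equal to the absolute value of its weight.

Let $\mathrm{sg}(u)$ be the product of the signs of the edges above a node $u$. Let $I_u$ and $V_u$ be the input and output of $u$, both multiplied by $\mathrm{sg}(u)$. Then $V_u=\max(I_u,0)$ if $\mathrm{sg}(u)=1$, and $V_u=\min(I_u,0)$ otherwise. Moreover, $I_{u_L}=f$ and
$$I_u=\text{const}+\mathbb E[V_{\text{child}}\mid u],\qquad I_v=\text{const}+\langle w_v,x\rangle+\langle z_v,\xi\rangle.$$
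Put $w_u=\mathbb E[w_v\mid u]$ and $z_u=\mathbb E[z_v\mid u]$. Let $r(v)$ be the vector of signs of the coordinates $1,\dots,R$ of $w_v$.

For two inputs $X,X'$, let $\rho_u\in[0,1]$ be the change in $V_u$ divided by the change in $I_u$. If $I_u$ does not change, set $\rho_u=1$ when $\mathrm{sg}(u)I_u>0$, and $\rho_u=0$ otherwise. Let $\rho_{<u}$ be the product of these numbers along the path strictly below $u$, and let $\rho=\rho_{<u_L}$. By induction,
$$I_u(X')-I_u(X)=\mathbb E\big[\rho_{<u}\cdot(I_v(X')-I_v(X))\ \big|\ u\big].\tag{5}$$

#### Step I: The layers

Say that a hidden node $u$ has *type* $\nu$ if $\mathrm{sg}(u)=1$ and, for a suitable constant $C_1$,
$$\|w_u-(1,\nu,0,\dots,0)\|\le C_1\kappa\qquad\text{and}\qquad|I_u(x,0)-s_\nu(x)|\le C_1\kappa\ \text{ for all }x\in\mathcal P.$$
A node has at most one type.

**Lemma 10.** We have $\mathbb E\big[\|w_v-(1,r(v))\|^2+|z_v|^2\big]=O(\zeta^2)$. With probability $1-O(\kappa)$, the node $u_\ell$ has type $r(v)^{(\ell)}$ for every $\ell\le H$.

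*Proof.* By (4), $|f-F|\le\zeta^2$ on the coarse samples. Note that $F(x)=x_0$ whenever all slacks are nonnegative. Write $w=w_v$.

*The first layer.* We have $F((K+1)e_0)-F(Ke_0)=1$. For $j\ge1$ and large $K$, we also have $F(\pm(K+1)e_j)-F(\pm Ke_j)=\frac12$. Indeed, on this segment the active first-layer units are exactly those whose $r_j$ has the chosen sign, and all their ancestors are active. By (5),
$$\mathbb E[w_0]_+\ge1-O(\zeta^2),\qquad\mathbb E[\pm w_j]_+\ge\tfrac12-O(\zeta^2).$$
Since $\|w\|^2+|z_v|^2\le R+1+\zeta^2$, expanding the squares gives
$$\mathbb E\Big[\sum_{j=0}^R(|w_j|-1)^2+|z_v|^2\Big]+2\,\mathbb E[-w_0]_+=O(\zeta^2).$$
The first claim follows, because $(w_0-1)^2=(|w_0|-1)^2+4[-w_0]_+$. We also get $\mathbb Ew=e_0+O(\zeta)$.

*The linear region.* Let $x^\circ=Ke_0$ and $x\in\mathcal P$. Then $\langle(1,r),x^\circ-x\rangle\ge1$ for every role $r$. Both $\mathbb E\langle w,x^\circ-x\rangle$ and $\mathbb E\rho\langle w,x^\circ-x\rangle$ equal $K-x_0+O(\zeta)$, the latter by (5). Hence $\mathbb E[1-\rho(x,x^\circ)]=O(\zeta)$.

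Call $u$ *tame* if
$$\mathbb E\Big[\|w-(1,r(v))\|+\sum_{x\in\mathcal P}(1-\rho(x,x^\circ))\ \Big|\ u\Big]\le\kappa.$$
By Markov's inequality, all nodes of the path are tame with probability $1-O(\kappa)$. For a tame $u$, (5) shows that $I_u$ agrees on $\mathcal P$, up to $O(\kappa)$, with an affine function $A_u$ whose gradient is $w_u$. Since $\rho_u(x,x^\circ)\ge1-\kappa$, we also have $\mathrm{sg}(u)A_u\ge-O(\kappa)$ on $\mathcal P$.

*The kinks.* Fix a role $r$ and a level $\ell\le H$, and let $\nu=r^{(\ell)}$. Let $x=x^r(s)$, where $s_{j_\ell}=0$ and all other entries are $\frac12$. Then
$$F(x)-F(x-\kappa e_0)=\kappa(1-2^{-|\nu|}).$$
By (5), $\mathbb E\rho(x,x-\kappa e_0)=1-2^{-|\nu|}+O(\kappa)$. So with probability at least $2^{-|\nu|}-O(\kappa)$, the path contains a tame node $u$ with $\rho_u(x,x-\kappa e_0)<1$. Such a node has $\mathrm{sg}(u)A_u(x)\le O(\kappa)$.

Changing one entry of $s$ to $0$ or $1$ keeps the point in $\mathcal P$, where $\mathrm{sg}(u)A_u\ge-O(\kappa)$. Hence $\mathrm{sg}(u)A_u=c\,s_\nu$, up to $O(\kappa)$ in each coefficient, for some $c\ge-O(\kappa)$. The coefficient of $x_0$ in $A_u$ is $1+O(\kappa)$. Therefore $\mathrm{sg}(u)=1$ and $c=1+O(\kappa)$, so $u$ has type $\nu$.

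*The order.* Given a tame node of type $\nu$, the role $r(v)$ extends $\nu$ with probability $1-O(\kappa)$. Sum over all $\nu$ of length $j_\ell$, for each $\ell$. With probability $1-O(\kappa)$, the $H$ hidden nodes of the path have the $H$ types $r(v)^{(1)},\dots,r(v)^{(H)}$ in some order.

Suppose that a tame node $u$ has a type of length $j\ge1$. Then $|\mathbb E[r(v)_j\mid u]|=1-O(\kappa)$. A tame node $u'$ with a shorter type has $\mathbb E[r(v)_j\mid u']=O(\kappa)$. So the path continues from $u$ to such a $u'$ with probability $O(\kappa)$. This fixes the order. ∎

Call a node *good* if it and all its hidden ancestors have types, the type in layer $\ell$ has length $j_\ell$, and each type extends the one above it. The root is good, with the empty type. A path is good if its leaf is good, which has probability $1-O(\kappa)$.

#### Step II: The probes

**Lemma 11.** Fix a test of level $\ell$ and a role $r$ that it uses. The following event has negligible probability, over the path and the other choices of the test: $u_\ell$ is good with type $r^{(\ell)}$, and $|I_{u_\ell}(X)|\ge h$ at every probed point $X$.

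*Proof.* Let $\nu=r^{(\ell)}$. At the base point, every slack is at least $\frac12$, except that of $\nu$ and, in a spread test, that of $r$. So near the base point, $V_u=I_u$ for every good node of any other type.

Stop the path at the first hidden node that has type $\nu$ or is not good, and at the leaf if there is none. Near the base point, $f$ is a constant plus the expected output of the stopping node. Leaves of the last kind are affine and contribute nothing to $\partial f$. Nodes that are not good contribute $O(\kappa h)$ in total.

Let $u$ be good with type $\nu$, and put $e_u=\kappa+\Pr[\text{path not good}\mid u]$. On a good path we have $\rho_{<u}=1$, unless the test is a spread test and the leaf has type $r$. In that case $\langle w_v,\eta\rangle=O(\kappa)$. Since $\langle w_u,\eta\rangle=1+O(\kappa)$, (5) gives
$$I_u(X+t\eta)-I_u(X)=t\,(1+O(e_u))\qquad\text{for negligible }|t|.$$
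Therefore $\partial V_u(X)=[h-|I_u(X)|]_++O(he_u)$. Probed points of one linear test are at least $\lambda\gg h$ apart along $\eta$. So unless $e_u=\Omega(1)$, at most one of them has $|I_u|<h$. In all cases,
$$\sum_X\partial V_u(X)/h\le\mathbf 1\{|I_u(X)|<h\text{ for some probed }X\}+O(pe_u).$$

In every test, $r^{(\ell)}$ is uniform over the $2^{j_\ell}$ possible types. Hence the score is at most $1+O(p\kappa)$, minus $2^{j_\ell}$ times the average over $r$ of the probability in the statement. There are $O(1)$ roles and $q^{O(1)}$ tests, so (4) proves the lemma. ∎

**Lemma 12.** In every linear test of level $\ell$, we have $\mathrm{dist}(\langle z_{u_\ell},\xi\rangle,\mathcal A)\approx0$, where $(\xi,\mathcal A)$ is drawn for the role $r(v)$.

*Proof.* By (2) and Lemma 10, $\mathbb E\langle z_v,\xi\rangle^2\le q^{O(1)}$. By the Cauchy–Schwarz inequality, we may therefore discard events of negligible probability.

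So assume that $u=u_\ell$ is good. By Lemma 11, assume also that $|I_u(X_\alpha)|<h$ for some $\alpha\in\mathcal A$ and, using (T0), that $|I_u|<h$ at the base point. Apply (5) to these two points. Since $\rho_{<u}=1$ on good paths,
$$|\langle z_u,\xi\rangle-\alpha|\le\frac{2h}\lambda+O(p\kappa)+\mathbb E\big[\mathbf 1_{\text{not good}}\,(|\langle z_v,\xi\rangle|+O(p))\ \big|\ u\big].$$
The right side has negligible expectation. ∎

Let $Z_v$ be $z_v$ rounded coordinatewise to $\{0,1\}$. For a node $u$ in a higher layer, let $Z_u$ be $Bz_u$ rounded in the same way. We draw three conclusions.

- **(A)** $\Pr[r(v)\text{ has kind }j\mid u_\ell]\approx1/B$ for all $j$ and all $2\le\ell\le L$. Indeed, by (T1) the $j$-th flag of $z_v$ approximates the indicator of this event, and (T2) fixes its conditional mean. The case $\ell=L$ follows by averaging.
- **(B)** Let $c$ be a coordinate of block $j$ drawn by (T2) at level $\ell$. The event that $r(v)$ has kind $j$ and $Z_{v,c}\ne Z_{u_\ell,c}$ has negligible probability. Indeed, (T1) and (T2) give $Z_{u_\ell,c}\approx B\Pr[\text{kind }j,\ Z_{v,c}=1\mid u_\ell]$, and we combine this with (A).
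- **(C)** By (T2) and (T3), $Z_{u_2}$ satisfies $\Phi_i$, except with negligible probability over the path and $i$. In particular, its tags are valid and its address bits are consistent.

#### Step III: The addresses

**Lemma 13.** With probability at least $0.9$ over the targets, the following holds for every $f$ as above. Up to negligible total variation distance, the type of $u_2$ is uniform, and its tags $Z_{u_2}[2],\dots,Z_{u_2}[H]$ are the targets of an independent uniform address.

*Proof.* Fix $3\le\ell\le L$ and a role $r$ of kind $0$. Put $t=t_{\ell-1}$ and $\tau(v)=Z_v[\ell-1]$. Call a good leaf of type $r$ *clean* if

- $\tau(v)$ is valid,
- $\|z_v[\ell-1]-\tau(v)\|_1\le\frac1{10}$, and
- $|I_v|<h$ at all base points used by (T0) at level 1 with role $r$.

By Step II, the path ends in a good leaf of type $r$ that is not clean with negligible probability.

Consider a clean leaf. If $\ell\le H$, the affine function $I_v$ is $O(h)$ both at $s_{j_\ell}=\frac12$ and at $s_{j_\ell}=1$. So it remains $O(h)$ when this coordinate is moved to $-\theta(a,b)$. For every $\ell$ we thus have
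$$I_v(X_{a,b})=\mu\big(\langle a,z_v[\ell-1]\rangle-\sigma_vb\big)+O(h),\qquad\sigma_v=\langle w_v,\eta^r_R\rangle=1+O(\kappa).$$
Because $\phi$ is constant near each integer,
$$\sum_b\phi_bV_v(X_{a,b})=\mu\sigma_v\,\phi\big(\langle a,z_v[\ell-1]\rangle/\sigma_v\big)+O(ph)=\mu\sigma_v\chi_{\tau(v)}(a)+O(ph).$$

First let $\ell\le H$, and let $u=u_\ell$ be good with type $r^{(\ell)}$. Continue the path from $u$ to the first node that is not good, or to the leaf. Near the base point, $I_u$ is a constant plus the expected output of this stopping node. There are three cases.

1. The node is a clean leaf. This case was computed above.
2. The node is a good leaf whose type is not $r$. Its output is an affine function of $(a,b)$ minus $\theta(a,b)\langle w_v,\eta\rangle$. The affine part vanishes under $\sum_b\phi_b$.
3. Any other stopping node is called *exceptional*.

Using (3), we obtain
$$\frac1\mu\sum_b\phi_bI_u(X_{a,b})=\hat\pi_u(a)-\sigma_u\omega\,\hat\pi_0(a)+g_u(a)+O(ph/\mu).\tag{6}$$
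Here $g_u$ is the contribution of the exceptional nodes, and
$$\pi_u(\tau)=\mathbb E[\sigma_v\mathbf 1\{v\text{ clean},\ \tau(v)=\tau\}\mid u],$$
$$\sigma_u=\mathbb E[\langle w_v,\eta\rangle\mathbf 1\{\text{case 2}\}\mid u]=1+O(e_u).$$

We next bound $g_u$. For fixed $b$, the input of any leaf, as a function of $a/\sqrt p$, belongs to $O(\mu p)(1+\|z_v[\ell-1]\|_2)\,\mathcal N_2$. By the closure properties in Appendix A, $g_u\in\gamma_u\mathcal N_{L+1}$, where
$$\gamma_u=O(p^2)\,\mathbb E\big[\mathbf 1_{\text{exceptional}}\,(1+\|z_v[\ell-1]\|_2)\ \big|\ u\big].$$
The expectation of $\gamma_u$ is negligible, by the Cauchy–Schwarz inequality and Lemma 10.

By Lemma 11, outside a set of nodes $u$ of negligible probability, the left side of (6) is $O(ph/\mu)$ for 99% of all $a$. Since $t=q^{2d}$, this is a negligible multiple of $1/\sqrt t$.

Now let $\ell=L$. Equation (6) holds with $f-f^*$ in place of $I_u$ and with $\sigma_u=1$. Here $t=q^d$, and (4) gives
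$$\mathbb E_{a,b}\,(f-f^*)(X_{a,b})^2\le q^{O(1)}h=q^{O(1)}\zeta\mu^2/t.$$
So the left side is again a negligible multiple of $1/\sqrt t$ for 99% of all $a$.

In both cases, divide (6) by $\sigma_u\omega$ and apply Lemma 9 with $\gamma=\zeta^c$, for a small absolute constant $c>0$. This $\gamma$ does not depend on $f$, and $\gamma t\to\infty$. So Lemma 9 holds at all levels with probability at least $0.9$. By Markov's inequality, its hypotheses hold outside a set of nodes $u$ of negligible probability. Hence, over the good nodes $u$ of type $r^{(\ell)}$,
$$\sum_\tau\Big[\omega\pi_0(\tau)-\Pr[r(v)=r,\ \tau(v)=\tau\mid u]\Big]_+\approx0.$$

The numbers $\omega$ sum to $1/B$ over the roles of kind $0$ that extend the type of $u$. By (A), these lower bounds account for almost all the conditional probability of kind $0$. They therefore hold as approximate equalities in $\ell_1$.

By (B), $\tau(v)=Z_{u_{\ell-1}}[\ell-1]$ on almost all paths of kind $0$. By (A), conditioning on kind $0$ changes the distribution of $u_{\ell-1}$ negligibly. So, given $u_\ell$, the type of $u_{\ell-1}$ is a nearly uniform extension of the type of $u_\ell$, and $Z_{u_{\ell-1}}[\ell-1]$ is nearly an independent uniform target.

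Finally, $u_{\ell-1}$ and $u_\ell$ almost always agree on the tags $\ell,\dots,H$, because both agree with the leaves of kind $0$ below $u_{\ell-1}$. Induction from the root completes the proof. ∎

#### Step IV: Decoding

Let $y$ be the address of $u_2$ given by Lemma 13. We first show that $Z_{u_2}$ holds a correct copy of the input table.

In (T4), Lemma 12 shows that $G$ is close to $\pm1$ and that $J$ is close to the integer $Z_{u_2,c}+\langle a,\tau_2(y_2)\rangle$. The second check then forces
$$G\approx(-1)^{Z_{u_2,c}}\chi_{\tau_2(y_2)}(a).$$
Let $o$ be the selector part of $z_{u_2}$. The version of (T4) with $\Gamma'=0$, together with (1), gives $\|Bo-e_{y_2}\|_2\approx0$. For every $\Gamma'$, Parseval's identity now gives
$$G\approx(-1)^{\Gamma'(y_2,i)}\chi_{\tau_2(y_2)}(a).$$
So $Z_{u_2,c}=\Gamma'(y_2,i)$, except with negligible probability.

It remains to use the width. Give a good leaf the name formed by its role and the address stored in its own block of $Z_v$. Good leaves have $\mathrm{sg}(v)=1$. So all good leaves that come from the same unit of $f$ have the same content and the same name.

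By (A), (B) and (C), the leaf almost always has the name of one of the $B$ intended children of $u_2$, and these are nearly equally likely. By Lemma 13, its name is thus distributed as in $f^*$, up to negligible total variation distance. In $f^*$, each of the $k$ names has probability between $1/(Bk)$ and $O(q/k)$.

Hence only a negligible fraction of the names is carried by no unit. The network has at most $k$ first-layer units, so at most as many names are carried by two or more units. Therefore, except with negligible probability, the leaf comes from the only unit with its name.

For each $\nu\in\{\pm1\}^{H-2}$, define an assignment to the grid system as follows. Read each variable from the rounded content of the unique unit with the corresponding name and prefix $\nu$. Set it to $0$ if there is no unique such unit.

Choose the path and $i$ at random, and let $\nu$ be the type of $u_2$. By (B), the assignment for $\nu$ agrees with $Z_{u_2}$ on all grid variables that $\Phi_i$ reads, except with negligible probability. By (C) and the correctness of the copy of $\Gamma$, the point $(y,i)$ is then violated with negligible probability.

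The triple $(\nu,y,i)$ is nearly uniform. So one of these assignments violates only a negligible fraction of the points. For large $A$ this fraction is below $q^{-2}$, which proves soundness and completes the proof of Lemma 8. ∎

## D Training Algorithms

It suffices to achieve additive error $O(\epsilon)$.

### D.1 Reducing the Size of the Instance

If $|f(0)|>2$, moving the output bias toward zero lowers the loss. So we consider only networks with $|f(0)|\le2$. By Lemma 5 and the generalization bound of [BM02], a random subsample of size $m_0=O(1/\epsilon^2)$ preserves the loss of all these networks up to $\epsilon$, with probability $0.99$. We pass to this subsample and project onto its span, so that $n\le m_0$. Let $\|\cdot\|$ be the normalized $\ell_2$ norm on the subsample. The loss is $O(1)$-Lipschitz in this norm.

By adjusting biases, write every hidden unit in the centered form $[I+b]_+-[b]_+$, with $|b|\le1$. Here $I$ is a linear form in layer 1, and a combination of centered units in later layers. All centered units take values in $[-1,1]$.

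Take a nearly optimal network of width $k$ and sparsify it by Maurey's method [Pis81].

- Replace the combination at the output by an average of $t_0=\lceil1/\epsilon\rceil$ independently sampled terms, each a signed child or zero. The estimate is unbiased, so the expected loss rises by at most $1/t_0$.
- Replace the combination at each hidden unit above layer 1 by an average of $t=\lceil1/\epsilon^2\rceil$ such terms, with error at most $\epsilon$ in $\|\cdot\|$.
- Round the biases to multiples of $\epsilon$. Replace each first-layer unit by a member of a dictionary $\mathcal D$, obtained from an $\epsilon$-net of the pairs $(w,b)$. We have $|\mathcal D|=2^{O(\epsilon^{-2}\log(1/\epsilon))}$.
- Delete the units that are no longer connected to the output.

The errors add up over the layers, so some outcome increases the loss by only $O(\epsilon)$. Call this network $f^\circ$. Its width is still at most $k$.

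Let $K$ be the number of nodes in layer 2 of $f^\circ$. Then $K\le t_0t^{L-3}$ for $L\ge3$, and $K=1$ for $L=2$. In both cases, the number of edges and the quantity $K/\epsilon^2$ are $O(\epsilon^{-e(L)})$.

### D.2 Proof of Theorem 1

Enumerating the first-layer units themselves would be too expensive. We instead locate each of them roughly and finish by convex programming.

Let $a_{ji}$ be the weight from unit $i$ of layer 1 to node $j$ of layer 2. Put $a_i=\max_j|a_{ji}|$ and $\delta_i=\epsilon/\sqrt{a_i}$. Enumerate the following.

1. All weights and biases of $f^\circ$ above layer 1, subject to width $k$.
2. For each node $j$ of layer 2, a vector $T_j\in(\epsilon\mathbb Z\cap[-1,1])^{m_0}$ within $\epsilon$ of its combination $I_j$.
3. For each unit $i$ of layer 1, a center within $\delta_i$ of it, taken from a maximal $\delta_i$-separated subset of $\mathcal D$.

The first two items have $2^{O(\epsilon^{-e(L)}\log(1/\epsilon))}$ possibilities. By Lemma 5 and the bound $\sum_ia_i\le K$, the third has $\prod_i2^{O(a_i/\epsilon^2)}=2^{O(K/\epsilon^2)}$ possibilities.

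For each guess, look for distributions $p_i$, each supported on the members of $\mathcal D$ within $\delta_i$ of the $i$-th center, such that
$$\Big\|\sum_ia_{ji}\,\mathbb E_{g\sim p_i}g-T_j\Big\|\le2\epsilon\qquad\text{for all }j.$$
This is a convex program of size $\mathrm{poly}(|\mathcal D|)$. For the correct guess it is feasible, even with $\epsilon$ in place of $2\epsilon$.

Draw the first-layer units $g_i\sim p_i$ independently. Then
$$\mathbb E\Big\|\sum_ia_{ji}(g_i-\mathbb Eg_i)\Big\|^2\le\sum_ia_{ji}^2\delta_i^2\le\epsilon^2\sum_i|a_{ji}|\le\epsilon^2.$$
So for the correct guess, each $I_j$ is reproduced with expected error at most $4\epsilon$. The error at the output is at most a fixed convex combination of these errors. By Markov's inequality, it is $O(\epsilon)$ with probability $0.99$. We output the candidate with the smallest loss on the subsample. ∎

### D.3 Proof of Proposition 4

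We build dictionaries $\mathcal D_1=\mathcal D,\mathcal D_2,\dots,\mathcal D_{L-1}$, where $\mathcal D_\ell$ is an $O(\epsilon)$-net of all centered units of layer $\ell$.

Given $\mathcal D_\ell$, round the values of its members on the subsample to multiples of $\epsilon$. Sums of at most $t$ signed rounded vectors take only $(t/\epsilon)^{O(m_0)}$ values. We list these sums by adding one term at a time, keeping one representation of each. Dividing by $t$, and applying each rounded bias and the rectifier, gives $\mathcal D_{\ell+1}$. By Maurey's lemma it is again an $O(\epsilon)$-net.

At the output we do the same with $t_0$ terms and choose the best candidate. Its loss is within $O(\epsilon)$ of the best at any width. It is a tree of width at most $t_0t^{L-2}=O(1/\epsilon^{2L-3})$, and the total running time is $2^{O(\epsilon^{-2}\log(1/\epsilon))}\mathrm{poly}(n,m)$. ∎
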